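# Efficient linear regression by observations from a mixture with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations come from a finite mixture whose mixing probabilities are known and change from subject to subject. Each component follows its own linear regression, with unknown distributions of regressors and errors. We construct an explicit estimate of the regression coefficients and prove that it is asymptotically normal and exactly locally asymptotically minimax at every point of the model. The errors need only finite positive variances. No densities and no moments of the regressors are required. The dispersion matrix never exceeds that of the weighted least-squares estimate of Liubashenko and Maiboroda, and under mild conditions it is strictly smaller in every direction.

## 1 Introduction

This paper concerns optimal estimation of regression coefficients in the model of mixture with varying concentrations (MVC). There are $N$ independent subjects and $M$ components. The $j$th subject comes from an unobserved component $\kappa_j$. The concentrations $p_j^k=\mathsf P\{\kappa_j=k\}$ are known and may depend on $N$. One observes $\xi_j=(Y_j,X_j)\in\mathbb R\times\mathbb R^d$, where
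$$
Y_j=X_j^Tb_{\kappa_j}+\varepsilon_j. \tag{1}
$$
Given $\kappa_j=k$, the variables $X_j$ and $\varepsilon_j$ are independent, with unknown distributions $G_k$ and $H_k$, and $H_k$ has mean zero. An intercept may be included as a constant regressor. The task is to estimate $b=(b_1,\dots,b_M)\in\mathbb R^{Md}$.

Liubashenko and Maiboroda [8] applied least squares with the minimax weights of [12]. Their Theorem 2 gives asymptotic normality when regressors and errors have fourth moments, the Gram matrix of the concentrations stays nonsingular, and certain averages of the concentrations converge. Confidence ellipsoids based on this estimate are constructed in [14], where simulations show a large loss relative to parametric likelihood. An errors-in-variables version is studied in [11].

Optimality results are available for related models. The papers [5, 13] optimize estimating equations for MVC with some components specified parametrically. Ma and Wang [9] estimate component distribution functions efficiently, without a regression structure. Mixtures of regressions with constant mixing probabilities and unspecified error densities are treated in [7, 10]. For $M=1$ the problem is that of adaptive regression [1, 15]. We know of no earlier efficiency bound or efficient estimate for model (1) with $M\ge2$.

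We obtain both, and also remove the fourth-moment conditions. The estimate combines a growing number of moment restrictions, an idea due to Chamberlain [4] and, for regression with independent errors, to Newey [15]. Regularized weighting of many restrictions appears in [3], and the restrictions expressing the mixture structure are akin to those in [9]. The main work here is to make the method locally uniform under second moments alone, and to prove a matching lower bound at points with no smoothness.

Section 2 fixes notation and defines the bound. Section 3 presents the estimate and the theorems, which are proved in Section 4. Section 5 evaluates the gain in two examples.

## 2 Nonparametric estimation and information in MVC

We write $\nu[g]=\int g\,d\nu$, and $|\cdot|$ for the Euclidean or Frobenius norm. Inequalities between symmetric matrices refer to quadratic forms. The letter $C$ denotes finite constants.

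Let $\Theta$ be the set of all $\theta=(b_k,G_k,H_k)_{k=1}^M$ such that no $G_k$ is concentrated on a proper linear subspace and each $H_k$ has mean zero and variance $\sigma_k^2\in(0,\infty)$. Convergence in $\Theta$ means convergence of $b_k$ and $\sigma_k^2$ and weak convergence of $G_k$ and $H_k$. This topology is metrizable.

Let $F_k$ be the distribution of $\xi=(y,x)$ in component $k$. For $p$ in the probability simplex put $F_p=\sum_kp^kF_k$. The averages of $F_k,G_k,H_k$ over $k$ are $\bar F,\bar G,\bar H$. Put
$$
e_k=y-x^Tb_k,\qquad w(x)=(1+|x|^2)^{-1}.
$$
Since $w|e_k|\le|e_l|+|b_l-b_k|$ for every $l$, we have $we_k\in L^2(\bar F)$. The same argument applies to $w|x|e_k$.

A *design* is a probability measure $\mu$ on the simplex with $\Gamma_\mu=\mu[pp^T]$ nonsingular. Its minimax weights $a(p)=\Gamma_\mu^{-1}p$ satisfy
$$
\mu[a^kp^l]=\mathbf 1\{k=l\}. \tag{2}
$$
The actual design is $\mu_N=N^{-1}\sum_j\delta_{p_j}$, with Gram matrix $\Gamma_N$. Its weights define the weighted empirical measures $\hat F_k=N^{-1}\sum_ja^k(p_j)\delta_{\xi_j}$ of [12]. If $\det\Gamma_N$ is bounded away from zero, the weights are bounded, and (2) gives
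$$
\mathsf E\hat F_k[g]=F_k[g],\qquad \operatorname{Var}\hat F_k[g]\le C\bar F[g^2]/N. \tag{3}
$$

For a finite signed measure $\nu$ and a finite measure $F$, let $\chi(\nu|F)$ be the $L^2(F)$ norm of $d\nu/dF$, or $\infty$ if $\nu\not\ll F$. It satisfies the triangle inequality in $\nu$. It does not increase when $F$ is enlarged, or when both measures are restricted to the same set or passed through the same Markov kernel.

Fix $\theta$ and $\mu$, and put $P(dp,d\xi)=\mu(dp)F_p(d\xi)$. For $\nu=(\nu_1,\dots,\nu_M)$ write $\nu_p=\sum_kp^k\nu_k$ and
$$
\|\nu\|^2=\int\chi^2(\nu_p|F_p)\,\mu(dp)\le\sum_k\chi^2(\nu_k|F_k), \tag{4}
$$
where the inequality is Cauchy–Schwarz. If $\|\nu\|<\infty$, the *score* $s(p,\cdot)=d\nu_p/dF_p$ satisfies $P[s^2]=\|\nu\|^2$. By (2), $\nu_k=\int a^k\nu_p\,d\mu$, so
$$
\chi(\nu_k|\bar F)<\infty,\qquad \nu_k[g]=P[a^kgs]\quad\text{for }g\in L^2(\bar F). \tag{5}
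$$

A pair $(t,\nu)$, with $t=(t_1,\dots,t_M)\in\mathbb R^{Md}$, is a *tangent* if $\|\nu\|<\infty$, all $\nu_k$ have total mass zero, and
$$
\nu_k[f(x)e_k]=G_k[f\,x^Tt_k], \tag{6}
$$
$$
\nu_k\big[f(x)(v(e_k)-H_k[v])\big]=G_k[f\,x^Tt_k]\,H_k[v']\quad\text{if }G_k[f]=0. \tag{7}
$$
These relations are required for all $k$, all measurable $f$ with $f/w$ bounded, and all $v\in C_b^1(\mathbb R)$. They are the linearized conditions of zero mean and independence. Define $V^*=V^*(\theta,\mu)$ by
$$
c^TV^*c=\sup\{2c^Tt-\|\nu\|^2:\ (t,\nu)\text{ is a tangent}\},\qquad c\in\mathbb R^{Md}. \tag{8}
$$
Lemma 1 will show that the right side is a finite quadratic form.

To relate (8) to classical theory, call $\theta$ *regular* for $\mu$ if:

- **(R1)** the $G_k$ are mutually absolutely continuous and have finite second moments;
- **(R2)** each $H_k$ has a positive absolutely continuous density $h_k$, and $\rho_k=-h_k'/h_k\in L^2(H_k)$;
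- **(R3)** either $M\le2$, or $\bar F\le CF_p$ for $\mu$-almost all $p$.

Condition (R3) holds, for instance, if the concentrations are bounded away from zero. At a regular point consider the paths
$$
\theta(\tau)=\big(b_k+\tau t_k,\ (1+\tau\alpha_k)G_k,\ (1+\tau\beta_k)H_k\big)_{k=1}^M, \tag{9}
$$
where $\alpha_k,\beta_k$ are bounded and $G_k[\alpha_k]=H_k[\beta_k]=H_k[e\beta_k(e)]=0$. To such a path corresponds the *simple tangent*
$$
\nu_k=r_kF_k,\qquad r_k=x^Tt_k\,\rho_k(e_k)+\alpha_k(x)+\beta_k(e_k),\qquad s=\sum_k\pi_kr_k. \tag{10}
$$
Here $\pi_k=p^k\,dF_k/dF_p$ is the posterior probability of component $k$. Lemma 3 will show that simple tangents are dense among all tangents. Thus at regular points $V^*$ is the usual semiparametric efficiency bound.

## 3 Estimate for $b$ and its asymptotics

Let $\mathcal U_n$ consist of the functions
$$
z\mapsto\frac{\cos(\tau^Tz)}{1+|\tau|^2},\qquad z\mapsto\frac{\sin(\tau^Tz)}{1+|\tau|^2},\qquad \tau\in\mathbb Q^n.
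$$
These functions and their first two derivatives are bounded by one. Their integrals determine a finite signed measure on $\mathbb R^n$.

We use three families of functions $\Phi(p,\xi)$, each with an associated row vector $J\in\mathbb R^{Md}$:

$$
\begin{array}{lll}
\text{(A)}&\Phi=a^k(p)\,w(x)\,e_k,&Jt=G_k[w\,x^Tt_k];\\[3pt]
\text{(B)}&\Phi=a^k(p)\,w(x)(u(x)-\bar u_k)(v(e_k)-\bar v_k),&Jt=G_k[w(u-\bar u_k)x^Tt_k]\,H_k[v'];\\[3pt]
\text{(C)}&\Phi=\big(q(p)-\sum_k\mu[qp^k]a^k(p)\big)g(\xi),&Jt=0.
\end{array}
$$
Here $k\le M$, $u\in\mathcal U_d$, $v\in\mathcal U_1$, $q\in\mathcal U_M$, $g\in\mathcal U_{d+1}$, and
$$
\bar u_k=F_k[wu]/F_k[w],\qquad \bar v_k=F_k[wv(e_k)]/F_k[w].
$$
Independence gives $\bar v_k=H_k[v]$. The three families express zero mean, independence, and linearity of $F_p$ in $p$, respectively.

Enumerate them in a fixed order as $(\Phi_i,J_i)_{i\ge1}$, starting with the $M$ functions of type (A). By (2), $P[\Phi_i]=0$. Put $\varphi_i=\Phi_i-F_p[\Phi_i(p,\cdot)]$. For a given $K$, let $\varphi=(\varphi_1,\dots,\varphi_K)^T$, let $J$ be the matrix with rows $J_1,\dots,J_K$, and let $\Sigma=P[\varphi\varphi^T]$.

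Choose integers $K=K_N$ and numbers $\lambda=\lambda_N>0$. For a trial value $b'$, define $\hat\Phi(p,\xi;b')$ by replacing $\mu,F_k,b$ with $\mu_N,\hat F_k,b'$ in $\Phi_1,\dots,\Phi_K$, including in the ratios $\bar u_k,\bar v_k$. Put
$$
S(b')=\frac1N\sum_j\hat\Phi(p_j,\xi_j;b'),\qquad \tilde b_k=\hat F_k[wxx^T]^{-1}\hat F_k[wxy].
$$
The pilot $\tilde b$ is the estimate of [8] with large regressors downweighted. Next put
$$
\hat\varphi(p,\xi)=\hat\Phi(p,\xi;\tilde b)-\sum_lp^l\hat F_l[\hat\Phi(p,\cdot\,;\tilde b)],\qquad
\hat\Sigma=\frac1N\sum_j(\hat\varphi\hat\varphi^T)(p_j,\xi_j),
$$
$$
\hat J=-\frac{\partial S}{\partial b^T}(\tilde b),\qquad \hat A=\hat\Sigma+\lambda I,\qquad
\hat B=(\hat J^T\hat A^{-1}\hat J)^{-1}\hat J^T\hat A^{-1}.
$$
The estimate and its estimated dispersion matrix are
$$
\hat b_N=\tilde b+\hat BS(\tilde b),\qquad \hat V_N=\hat B\hat\Sigma\hat B^T. \tag{11}
$$
Both are set to zero if one of the inverses or ratios is undefined.

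**Theorem 1 (Asymptotic normality).** *Assume that*

1. *the sample of size $N$ is generated under $\theta_N$, where $\theta_N\to\theta$ in $\Theta$;*
2. *$\liminf_N\det\Gamma_N>0$;*
3. *$K_N\to\infty$, $\lambda_N\to0$ and $K_N^3/(N\lambda_N^2)\to0$.*

*Then the following hold.*

*(a) There is a bounded sequence of nonrandom matrices $V_N$ such that $\hat V_N-V_N\to0$ in probability and the Prokhorov distance between the law of $\sqrt N(\hat b_N-b(\theta_N))$ and $N(0,V_N)$ tends to zero.*

*(b) If $\mu_N\to\mu$ weakly, every limit point of $V_N$ is at most $V^*(\theta,\mu)$.*

*(c) Let $\mu_N\to\mu$ and $\theta_N=\theta$. Suppose that $\theta$ is regular for $\mu$, or that the Kantorovich distance satisfies $\mathcal W(\mu_N,\mu)=o(\lambda_N/K_N)$. Then $V_N\to V^*$, so that*
$$
\sqrt N(\hat b_N-b)\xrightarrow{\ \mathrm W\ }N(0,V^*).
$$

**Note.** One may take $K_N=\lceil N^{1/6}\rceil$ and $\lambda_N=N^{-1/6}$. For any convergent design, the condition on $\mathcal W$ holds if $K_N$ and $1/\lambda_N$ grow slowly enough.

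A *loss* is a bounded continuous function $\ell\ge0$ on $\mathbb R^{Md}$ with convex, symmetric sublevel sets. Write
$$
R_N(T,\theta')=\mathsf E_{\theta'}\,\ell\big(\sqrt N(T-b(\theta'))\big),\qquad
R^*(\theta)=\int\ell\,dN(0,V^*(\theta,\mu)).
$$
The next theorem uses Hájek's form of local minimaxity [6]. Parts (a) and (b) require no regularity.

**Theorem 2 (Optimality).** *Assume that*

1. *$\mu_N\to\mu$ weakly and $\det\Gamma_\mu>0$;*
2. *$K_N$ and $\lambda_N$ are as in Theorem 1.*

*Then, for every $\theta\in\Theta$, every loss and every sequence of estimates $T_N$, the following hold.*

*(a) For each neighborhood $\mathcal O$ of $\theta$,*
$$
\liminf_N\sup_{\theta'\in\mathcal O}R_N(T_N,\theta')\ge R^*(\theta).
$$

*(b) The estimate (11) attains this bound:*
$$
\inf_{\mathcal O}\limsup_N\sup_{\theta'\in\mathcal O}R_N(\hat b_N,\theta')=R^*(\theta).
$$

*(c) If $\theta$ is regular and $\mathcal I$ ranges over finite sets of paths (9), then*
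$$
\sup_{\mathcal I}\liminf_N\max_{\theta(\cdot)\in\mathcal I}R_N\big(T_N,\theta(N^{-1/2})\big)\ge R^*(\theta).
$$

Fix a component $m$, and let the subscript $mm$ denote the corresponding diagonal block. With $g_m=G_m[xx^T]^{-1}x\,e_m$, the dispersion matrix in Theorem 2 of [8] can be written as
$$
V^{LS}=\lim_N\frac1N\sum_j a^m(p_j)^2\operatorname{Cov}_{F_{p_j}}(g_m).
$$

**Theorem 3 (Comparison with least squares).** *Assume that*

1. *the assumptions of Theorem 1 hold with $\theta_N=\theta$;*
2. *all $G_k$ have fourth moments and the limit $V^{LS}$ exists.*

*Then every limit point of $(V_N)_{mm}$ is at most $V^{LS}$. Assume further that*

3. *$\mu_N\to\mu$, and the support of $\mu$ has nonempty interior relative to the simplex;*
4. *the $F_k$ are not all equal, $H_m(\{0\})=0$, and $G_m$ vanishes on proper linear subspaces.*

*Then $V^{LS}-V^*_{mm}$ is positive definite.*

## 4 Proofs

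Let $\mathcal H=\{s\in L^2(P):F_p[s(p,\cdot)]=0\text{ for }\mu\text{-almost all }p\}$.

**Lemma 1.** *Fix $\theta\in\Theta$ and a design $\mu$.*

*(i) The matrix $J$ has rank $Md$ for all large $K$.*

*(ii) A function $s\in\mathcal H$ is the score of a tangent $(t,\nu)$ if and only if $P[\varphi_is]=J_it$ for all $i$.*

*(iii) The tangent scores form a closed subspace $\mathcal T$ of $\mathcal H$. There is $\psi\in\mathcal T^{Md}$ such that $t=P[\psi s]$ for every tangent. The supremum in (8) is attained, $V^*=P[\psi\psi^T]$, and*
$$
c^TV^*c=\inf\{c^TB\Sigma B^Tc:\ K\ge1,\ BJ=I\}.
$$

*Proof.* (i) Suppose that $J_it=0$ for all $i$. By (A), the finite signed measure $(x^Tt_k)wG_k$ has total mass zero. A sine of small frequency has $H_k[v']\ne0$, so by (B) this measure annihilates $\mathcal U_d$. Hence $x^Tt_k=0$ $G_k$-almost surely, and $t_k=0$.

(ii) For $s\in\mathcal H$ we have $P[\varphi_is]=P[\Phi_is]$. Necessity therefore follows from (2), (6) and (7).

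For sufficiency, define $\nu_k[g]=P[a^kgs]$. These are finite signed measures of mass zero. The equations of type (C) read
$$
P[qgs]=\int q(p)\nu_p[g]\,\mu(dp).
$$
Since $\mathcal U_M$ and $\mathcal U_{d+1}$ are countable determining classes, $s(p,\cdot)F_p=\nu_p$ for $\mu$-almost all $p$.

The equations of type (B) give (7) for $f=w(u-\bar u_k)$, $u\in\mathcal U_d$, $v\in\mathcal U_1$. For fixed $v$, both sides are integrals of $u$ against finite signed measures. They therefore agree for all bounded measurable $u$, which covers all admissible $f$. For fixed $f$, both sides are tempered distributions in $v$ whose Fourier transforms are continuous and agree at rational points. They thus agree on smooth compactly supported $v$. Bounded pointwise approximation of $v$ and $v'$ extends the equality to $C_b^1$.

Finally, take $v(e)=n\sin(e/n)$ in (7) and let $n\to\infty$. The function $w|e_k|$ is $|\nu_k|$-integrable by (5), so we obtain (6) when $G_k[f]=0$. The equation of type (A) is (6) for $f=w$. Linearity gives the general case.

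(iii) Fix $K$ and $B_0$ with $B_0J=I$, and put $\psi_0=B_0\varphi$. Let $\mathcal N$ be the space of finite sums $\sum z_i\varphi_i$ with $\sum z_iJ_i=0$. Since $\varphi_i-J_i\psi_0\in\mathcal N$, the equations in (ii) are equivalent to $s\perp\mathcal N$ and $t=P[\psi_0s]$. Thus $\mathcal T$ is the orthogonal complement of $\mathcal N$ in $\mathcal H$.

Let $\psi$ be the coordinatewise projection of $\psi_0$ on $\mathcal T$. The supremum in (8) is attained at $s=c^T\psi$. It equals $P[(c^T\psi)^2]$, the squared distance from $c^T\psi_0$ to $\mathcal N$. The vectors $B\varphi$ with $BJ=I$ and $K$ arbitrary are exactly the elements of $\psi_0+\mathcal N^{Md}$. This proves the last formula. ∎

**Lemma 2.** *Let $\theta_n\to\theta$ and $\mu_n\to\mu$, where $\mu$ is a design. Fix $K$ and $B$ with $BJ(\theta)=I$. For large $n$ there are left inverses $B_n$ of $J(\theta_n)$ such that*
$$
B_n\Sigma(\theta_n,\mu_n)B_n^T\to B\Sigma(\theta,\mu)B^T.
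$$
*In particular, $c^TV^*c$ is upper semicontinuous in $(\theta,\mu)$.*

*Proof.* The measures $P$ converge weakly, and the continuous functions $\varphi_i$ converge locally uniformly. Under component $l$ we have $|\varphi_i|\le C(1+|e_l|)$. Weak convergence of $H_l$ and convergence of its variance make $e_l^2$ uniformly integrable. Hence $\Sigma$ converges. The matrix $J$ converges because it involves only bounded continuous integrands. Take $B_n=(BJ(\theta_n))^{-1}B$. The last assertion follows from Lemma 1(iii). ∎

**Lemma 3.** *Suppose that the $G_k$ have second moments and (R2) holds.*

*(i) A pair $(t,\nu)$ with $\|\nu\|<\infty$ is a tangent if and only if, in the coordinates $(x,e)=(x,e_k)$,*
$$
\nu_k=\gamma_k\otimes H_k+G_k\otimes\eta_k+x^Tt_k\,\rho_k(e)\,G_k\otimes H_k, \tag{12}
$$
*where $\gamma_k,\eta_k$ are finite signed measures of mass zero, $|\eta_k|$ has a first moment, and $\eta_k[e]=0$. If $\nu_k^0$ is the sum of the first two terms, then*
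$$
\gamma_k[f]=\nu_k^0[f(x)],\qquad \eta_k[v]=\nu_k^0\big[w(x)(v(e)-H_k[v])\big]/G_k[w]. \tag{13}
$$

*(ii) If $\theta$ is regular, every tangent is a limit in $\|\cdot\|$ of simple tangents with the same $t$. For a simple tangent, $p\mapsto F_p[s^2]$ is continuous on the simplex.*

*Proof.* (i) Integration by parts gives $H_k[\rho_k]=0$, $H_k[e\rho_k]=1$ and $H_k[v\rho_k]=H_k[v']$. So the last term of (12) has mass zero and satisfies (6) and (7). The first two terms satisfy these relations with $t=0$. This proves sufficiency.

Conversely, subtract the last term of (12) from $\nu_k$, call the difference $\nu_k^0$, and define $\gamma_k,\eta_k$ by (13). Apply (7), with $t=0$, to $\nu_k^0$ and the function $f-wG_k[f]/G_k[w]$. This gives
$$
\nu_k^0[fv]=\gamma_k[f]H_k[v]+G_k[f]\eta_k[v],
$$
which is (12). The first moment of $|\eta_k|$ is finite because $w|e|$ is $|\nu_k^0|$-integrable, and (6) gives $\eta_k[e]=0$.

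(ii) At a regular point all $F_k$ are equivalent to $\bar F$. Put $L_k=dF_k/d\bar F$. By (5) and (13), any tangent has the form (10), with $\alpha_k\in L^1(G_k)$ and $(1+|e|)\beta_k\in L^1(H_k)$ in place of boundedness.

We claim that each $\pi_kr_k$ lies in $L^2(P)$. If $\bar F\le CF_p$, which includes $M=1$, then $P[\pi_k^2r_k^2]\le C\chi^2(\nu_k|\bar F)<\infty$. If $M=2$, then
$$
P[\pi_k^2r_k^2\,\mathbf 1\{L_k\ge1\}]\le F_k[r_k^2L_k]=\chi^2(\nu_k|\bar F)<\infty.
$$
Since $\pi_1r_1+\pi_2r_2=s\in L^2(P)$, both summands are square integrable on $\{L_k\ge1\}$. These two sets cover the space up to a null set, which proves the claim.

The first term of $r_k$ belongs to $L^2(F_k)$, so $\pi_k(\alpha_k+\beta_k)\in L^2(P)$. We now use a truncation device familiar from transport duality (see, e.g., [2]). Clip $\alpha_k,\beta_k$ to $[-n,n]$, obtaining $\alpha_k^n,\beta_k^n$. Clipping is odd and 1-Lipschitz, so
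$$
|\alpha_k^n(x)+\beta_k^n(e)|\le|\alpha_k(x)+\beta_k(e)|.
$$
By dominated convergence, $\pi_k(\alpha_k^n+\beta_k^n)\to\pi_k(\alpha_k+\beta_k)$ in $L^2(P)$. The numbers $G_k[\alpha_k^n]$, $H_k[\beta_k^n]$ and $H_k[e\beta_k^n]$ tend to zero. Since $H_k[e\arctan e]>0$, they can be made exactly zero by subtracting vanishing multiples of $1$ and $\arctan e$. This proves density.

Finally, the integrand of $F_p[s^2]$ with respect to $\bar F$ is $(\sum_kp^kL_kr_k)^2/\sum_kp^kL_k$. It is continuous in $p$ and bounded by $\sum_kL_kr_k^2$, which is integrable for a simple tangent. ∎

*Proof of Theorem 1.* Unless stated otherwise, $b,P,\varphi,J,\Sigma$ are taken at $(\theta_N,\mu_N)$ with $K=K_N$. Put
$$
A=\Sigma+\lambda I,\quad U=(J^TA^{-1}J)^{-1},\quad B=UJ^TA^{-1},\quad V_N=B\Sigma B^T,
$$
and $\zeta=N^{-1/2}\sum_j\varphi(p_j,\xi_j)$. Then $\mathsf E\zeta=0$ and $\operatorname{Cov}\zeta=\Sigma$. By arguing along subsequences, we may assume that $\mu_N$ converges to a design $\mu$. For a $K$-vector $z$, let $z^0$ denote its first $M$ coordinates.

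*Step 1: deterministic bounds.* By Lemmas 1 and 2, $J$ has full column rank for large $N$. By the Gauss–Markov theorem, $U=BAB^T\le B'AB'^T$ whenever $B'J=I$. Take for $B'$ the matrices of Lemma 2, padded with zeros, and use $\lambda\to0$. Lemma 1(iii) then gives
$$
\limsup_Nc^TUc\le c^TV^*(\theta,\mu)c\quad\text{for all }c.
$$
Since $V_N\le U$, the sequence $V_N$ is bounded and (b) holds. Also $|B|\le C\lambda^{-1/2}$.

The functions $\varphi_i$ with $i>M$ are bounded uniformly in $i$ and $N$. The squares of the first $M$ functions are only uniformly integrable. We control their coefficients by the inequality
$$
|z^0|^2\le Cz^T\Sigma z,\qquad z\in\mathbb R^K. \tag{14}
$$
To prove it, put $s_k=\pi_k(\arctan e_k-H_k[\arctan])$. This is a uniformly bounded element of $\mathcal H$. By (2) and independence, $P[\varphi_is_k]=0$ unless $\varphi_i$ is the function of type (A) for component $k$. In that case $P[\varphi_is_k]=G_k[w]H_k[e\arctan e]$, which has a positive limit. The Cauchy–Schwarz inequality for $P[(z^T\varphi)s_k]$ gives (14).

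*Step 2: empirical quantities.* We have $\tilde b_k-b_k=\hat F_k[wxx^T]^{-1}\hat F_k[wxe_k]=O_P(N^{-1/2})$ by (3). With probability tending to one, all $\hat F_k[w]$ exceed a fixed positive constant, and we work on this event. The measures $\hat F_k$ have bounded total variation and $w|x|^2\le1$. Hence the second derivatives of the coordinates $S_i$ are bounded uniformly in $i$, $N$ and the argument.

Since $P[\Phi_i]=0$, we have $S_i(b)=N^{-1/2}\zeta_i$ for types (A) and (C). For type (B),
$$
S_i(b)=N^{-1/2}\zeta_i-\frac{\hat F_k[w(u-\bar u_k)]\,\hat F_k[w(v(e_k)-\bar v_k)]}{\hat F_k[w]}.
$$
By (3), the numerator has absolute mean at most $C/N$.

Moreover, $\hat\Phi_i$ and the gradient of $S_i$ are uniformly Lipschitz in $b'$. Therefore
$$
|\hat J_i-J_i|+\sup_{p,\xi}|\hat\varphi_i-\varphi_i|\le C|\tilde b-b|+C\Delta_i.
$$
Here $\Delta_i$ is a sum of a bounded number of terms $|\hat F_l[g]-F_l[g]|$ with nonrandom $g$ and $\bar F[g^2]\le C$. Thus $\mathsf E\Delta_i^2\le C/N$. Summing over $i\le K$ gives
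$$
|S(b)-N^{-1/2}\zeta|=O_P(K/N),\qquad |\hat J-J|+\sup|\hat\varphi-\varphi|=O_P(\sqrt{K/N}). \tag{15}
$$

Replacing $\hat\varphi$ by $\varphi$ therefore changes $\hat\Sigma$ by $O_P(K/\sqrt N)$. After this replacement, each entry outside the upper left $M\times M$ block has variance at most $C/N$. Inside the block, the weak law of large numbers for uniformly integrable arrays applies. Thus
$$
\hat A-A=E_0+E_1,\qquad |E_0|=o_P(1),\qquad |E_1|=O_P(K/\sqrt N), \tag{16}
$$
where $E_0$ vanishes outside that block. By (14) and Assumption 3,
$$
\sup_{z\ne0}\frac{|z^T(\hat A-A)z|}{z^TAz}\le C|E_0|+\frac{|E_1|}{\lambda}=o_P(1). \tag{17}
$$

*Step 3: the estimated coefficients.* By (15), $B\hat J=I+o_P(1)$. So, with probability tending to one, $\hat J$ has full column rank and $(B\hat J)^{-1}B$ is a left inverse of it. Put $\hat U=(\hat J^T\hat A^{-1}\hat J)^{-1}=\hat B\hat A\hat B^T$. The Gauss–Markov theorem and (17) give $\hat U\le U+o_P(1)$ and $\hat BA\hat B^T=\hat U+o_P(1)$.

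It follows that $|\hat B|=O_P(\lambda^{-1/2})$ and $\hat BJ=I+o_P(1)$. By (14), the first $M$ columns of $\hat B$ are $O_P(1)$. Since $AB^T=JU$,
$$
0\le(\hat B-B)A(\hat B-B)^T=\hat U-U+o_P(1)\le o_P(1).
$$
Together with $\Sigma\le A$ and (17), this proves $\hat V_N-V_N=o_P(1)$.

*Step 4: linearization.* Taylor's formula, $\hat B\hat J=I$ and (15) yield
$$
\sqrt N(\hat b_N-b)=\hat B\zeta+O_P\big(K/\sqrt{\lambda N}\big)=\hat B\zeta+o_P(1).
$$
To replace $\hat B$ by $B$, put $Q=A^{-1}(I-JB)\zeta$. Then $J^TQ=0$, $\mathsf EQ=0$, and
$$
\operatorname{Cov}Q\le A^{-1}(A-JUJ^T)A^{-1}\le A^{-1}.
$$
Hence $|Q|=O_P(\sqrt{K/\lambda})$. For $i\le M$, (14) gives $(A^{-1})_{ii}=\sup_{z\ne0}z_i^2/(z^TAz)\le C$, so $|Q^0|=O_P(1)$.

Using $\hat B\hat J=I$ and $\hat B\hat A=\hat U\hat J^T$, we obtain the identity
$$
(\hat B-B)\zeta=\hat B(J-\hat J)B\zeta+\hat U(\hat J-J)^TQ-\hat BE_0Q-\hat BE_1Q.
$$
The first, second and fourth terms are $O_P(K^{3/2}/(\lambda\sqrt N))=o_P(1)$. The third involves only $Q^0$ and the first $M$ columns of $\hat B$, so it is $o_P(1)$ by (16). Consequently
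$$
\sqrt N(\hat b_N-b)=B\zeta+o_P(1).
$$

By (14) and Step 1, $|B\varphi|\le C|\varphi^0|+C\sqrt{K/\lambda}$, and $\sqrt{K/\lambda}=o(\sqrt N)$. For fixed $\delta>0$ and large $N$, the inequality $|B\varphi|>\delta\sqrt N$ therefore implies $|B\varphi|\le2C|\varphi^0|$. Uniform integrability of $|\varphi^0|^2$ gives the Lindeberg condition. The central limit theorem, applied along subsequences on which $V_N$ converges, proves (a).

*Step 5: proof of (c).* Suppose that $\theta$ is regular. By (4), a simple tangent is a tangent for every design. Lemma 1(ii) gives $P[B\varphi s]=t$, so
$$
c^TV_Nc\ge2c^Tt-\int F_p[s^2]\,\mu_N(dp).
$$
Let $N\to\infty$ and take the supremum over simple tangents. By Lemma 3(ii), $\liminf c^TV_Nc\ge c^TV^*c$.

Suppose instead that $\mathcal W(\mu_N,\mu)=o(\lambda/K)$. Write $\Phi_i=\omega_i(p)g_i(\xi)$ as in (A)–(C), so that
$$
\Sigma_{il}(\theta,\mu)=\int\omega_i\omega_l\operatorname{Cov}_{F_p}(g_i,g_l)\,d\mu.
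$$
The factors are bounded and Lipschitz in $p$, uniformly in $i$ and $l$. Replacing $\mu$ by $\mu_N$ changes each $\omega_i$ by at most $C\mathcal W(\mu_N,\mu)$ and leaves $g_i$ and $J$ unchanged. Hence
$$
|V_N-B\Sigma(\theta,\mu)B^T|\le CK\mathcal W(\mu_N,\mu)/\lambda\to0,
$$
while $B\Sigma(\theta,\mu)B^T\ge V^*$ by Lemma 1(iii). In both cases (b) completes the proof. ∎

At an irregular point the paths (9) need not be differentiable in quadratic mean. The next lemma reduces the lower bound to regular points without any loss.

**Lemma 4.** *For every $\theta\in\Theta$ and every design $\mu$, there are regular points $\theta_n\to\theta$ with $V^*(\theta_n,\mu)\to V^*(\theta,\mu)$.*

*Proof.* We make three successive approximations and combine them by a diagonal argument. In each one, we transfer any finite collection of tangents $(t,\nu)$ at the old point to tangents $(t^n,\nu^n)$ at the new points so that
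$$
t^n\to t,\qquad \limsup\|\nu^n\|\le\|\nu\|. \tag{18}
$$
Each norm is computed at its own point. This suffices: apply (18) to maximizers in (8) for all $c$ that are sums of two, possibly equal, coordinate vectors. Lemma 2 and polarization then give convergence of $V^*$.

*Step 1: bounded regressors.* Let $D_n=\{|x|\le n\}$. Condition each $G_k$ on $D_n$ and call the new component distribution $F_k^n$. For large $n$ the new point lies in $\Theta$. Put
$$
t_k^n=G_k(D_n)t_k,\qquad \nu_k^n=\mathbf 1_{D_n}\nu_k-\nu_k(D_n)F_k^n.
$$
Relations (6) and (7) at the new point follow from those at the old point applied to $f\mathbf 1_{D_n}$. Since $F_k^n\ge\mathbf 1_{D_n}F_k$, inequality (4) gives
$$
\|\nu^n\|\le\|\nu\|+\Big(\sum_k\nu_k(D_n)^2\Big)^{1/2}\to\|\nu\|.
$$

*Step 2: smooth errors.* Convolve all $F_k$ and $\nu_k$ in the variable $y$ with the Laplace density $(n/2)\exp(-n|y|)$. This is a common Markov kernel, so the norm does not increase. Relation (6) is preserved because the noise has mean zero. Relation (7) is preserved because convolution commutes with differentiation of $v$. Thus (18) holds with $t^n=t$. The new error densities are positive, with Lipschitz logarithms.

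*Step 3: comparable components.* We may now assume that the regressors are bounded and all $\log h_k$ are Lipschitz. In the coordinates $(x,e_k)$ we have $\bar F\le C\,\bar G\otimes\bar H$, because $h_l(e+x^T(b_k-b_l))\le Ch_l(e)$ for bounded $x$. Represent the tangent by (12). From (5) and (13),
$$
\chi(\gamma_k|\bar G)<\infty,\qquad \chi(\eta_k|\bar H)<\infty.
$$
Let $\dot h_k$ be the Lebesgue density of $\eta_k$, and $\bar h$ that of $\bar H$. Since $h_k>0$, dominated convergence gives
$$
\Omega(\delta):=\sum_k\int\frac{\delta\,\dot h_k^2}{h_k+\delta\bar h}\,de\to0\qquad(\delta\downarrow0).
$$
For several tangents, let $\Omega$ be the sum of their expressions. Put $\delta'=\delta/\sqrt{\Omega(\delta)+\delta}$. Then $\delta'$, $\delta/\delta'$ and $\Omega(\delta)\delta'/\delta$ all tend to zero.

Define
$$
\tilde G_k=G_k+\delta'\bar G,\qquad \tilde H_k=H_k+\delta\bar H,\qquad \varkappa=(1+\delta')(1+\delta).
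$$
The new point has the same $b$ and the distributions $\tilde G_k/(1+\delta')$ and $\tilde H_k/(1+\delta)$. It converges to the old point as $\delta\downarrow0$. Each of its component distributions lies between two positive multiples of $\bar G(dx)\bar h(y)\,dy$, so it is regular.

Let $\tilde h_k=h_k+\delta\bar h$ and, in the coordinates $(x,e_k)$, put
$$
\tilde F_k=\tilde G_k\otimes\tilde H_k,\qquad
\tilde\nu_k=\gamma_k\otimes\tilde H_k+\tilde G_k\otimes\eta_k-x^Tt_k\,\tilde G_k(dx)\,\tilde h_k'(e)\,de.
$$
Then
$$
\tilde\nu_k-\nu_k=\delta\,\gamma_k\otimes\bar H+\delta'\,\bar G\otimes\eta_k+\nu_k'',\qquad |\nu_k''|\le C(\tilde F_k-F_k).
$$
The last bound uses boundedness of $x$ and the inequalities $|h_l'|\le Ch_l$. With respect to $\tilde F_k$, the values of $\chi^2$ for the three terms are at most
$$
\frac{\delta}{\delta'}\chi^2(\gamma_k|\bar G),\qquad \frac{\delta'}{\delta}\Omega(\delta),\qquad C^2(\varkappa-1),
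$$
and all tend to zero.

The new component distributions are $\tilde F_k/\varkappa$, with the same $\varkappa\ge1$ for all $k$, and $\tilde F_k\ge F_k$. By the triangle inequality and (4), the norm of $\tilde\nu/\varkappa$ at the new point is at most $\|\nu\|+o(1)$. By Lemma 3(i), $(t,\tilde\nu/\varkappa)$ is a tangent there. This proves (18). ∎

*Proof of Theorem 2.* We use the following form of the Hájek–Le Cam minimax theorem [16, Theorem 3.11.5]. Let distributions $\mathsf P_{N,s}$ be indexed by a linear subspace $\mathcal S$ of a Hilbert space. Suppose that, under $\mathsf P_{N,0}$, the process
$$
s\mapsto\log(d\mathsf P_{N,s}/d\mathsf P_{N,0})+\|s\|^2/2
$$
converges in finite-dimensional distributions to a centered Gaussian process with covariance $\langle s,s'\rangle$. Suppose also that the parameter satisfies $\sqrt N(b_N(s)-b_N(0))\to\langle\psi,s\rangle$, where the coordinates of $\psi$ lie in the closure of $\mathcal S$. Then every sequence of estimates satisfies
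$$
\sup_{\mathcal I\subset\mathcal S\text{ finite}}\liminf_N\max_{s\in\mathcal I}\mathsf E_{N,s}\,\ell\big(\sqrt N(T_N-b_N(s))\big)\ge\int\ell\,dN(0,\langle\psi,\psi^T\rangle).
$$

(c) Let $\mathcal S$ be the space of simple scores. For each choose a path (9), taking the constant path for $s=0$, and let $\mathsf P_{N,s}$ be the law of the sample under $\theta(N^{-1/2})$. Lemmas 1 and 3 give the condition on the parameter. It remains to expand the likelihood ratio.

Let $L_k^\tau$ and $L_p^\tau$ be the component and mixture densities with respect to $\bar F$ under $\theta(\tau)$, with the superscript omitted at $\tau=0$. By (R2), translation is differentiable in $L^2(\mathbb R)$ at $\sqrt{h_k}$, with bounded difference quotients. It is continuous at $\beta_k\sqrt{h_k}$. Expand the square roots of $1+\tau\alpha_k$ and $1+\tau\beta_k$, and apply dominated convergence in $x$ using (R1). This gives
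$$
\big\|\sqrt{L_k^\tau}-\sqrt{L_k}\,(1+\tau r_k/2)\big\|_{L^2(\bar F)}=o(\tau).
$$

Now $\sqrt{L_p^\tau}$ is the Euclidean norm of the vector $(\sqrt{p^kL_k^\tau})_k$. Up to an $L^2$ error $o(\tau)$, uniform in $p$, it therefore equals $\sqrt{L_p}\,(\sum_k\pi_k(1+\tau r_k/2)^2)^{1/2}$. With $z^2=\tau^2\sum_k\pi_kr_k^2$ and $z\ge0$, we have the elementary bound
$$
\Big|\Big(\sum_k\pi_k(1+\tau r_k/2)^2\Big)^{1/2}-1-\frac{\tau s}2\Big|\le C\min(z,z^2).
$$
Put $r_*=\max_k|r_k|$. The $F_p$-integral of the square of this bound is at most $C\tau^2\sum_kF_k[r_k^2\min(1,\tau^2r_*^2)]=o(\tau^2)$. Hence
$$
\sup_p\big\|\sqrt{L_p^\tau}-\sqrt{L_p}\,(1+\tau s/2)\big\|_{L^2(\bar F)}=o(\tau). \tag{19}
$$
Also $F_p[s^2\mathbf 1\{|s|>n\}]\le\sum_kF_k[r_k^2\mathbf 1\{r_*>n\}]$, so $s^2$ is uniformly integrable over $p$. By Lemma 3(ii), $\int F_p[s^2]\,d\mu_N\to P[s^2]$.

Take $\tau=N^{-1/2}$, $s_j=s(p_j,\xi_j)$ and $W_j=2\big((L_{p_j}^\tau/L_{p_j})^{1/2}(\xi_j)-1\big)$. By (19),
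$$
\sum_j\mathsf E(W_j-\tau s_j)^2\to0,\qquad
\sum_j\mathsf EW_j=-\sum_j\big\|\sqrt{L_{p_j}^\tau}-\sqrt{L_{p_j}}\big\|_{L^2(\bar F)}^2\to-\tfrac14P[s^2].
$$
Uniform integrability gives $\sum_jW_j^2\to P[s^2]$ and $\max_j|W_j|\to0$ in probability. The log likelihood ratio is therefore
$$
2\sum_j\log(1+W_j/2)=N^{-1/2}\sum_js_j-\tfrac12P[s^2]+o_P(1).
$$
The Lindeberg theorem and the Cramér–Wold device give the required convergence. This proves (c).

(a) Take $\theta_n$ from Lemma 4. For large $n$ it lies in the interior of $\mathcal O$. Any finite set of paths (9) through $\theta_n$, evaluated at $N^{-1/2}$, then lies in $\mathcal O$ for large $N$. By (c), the lower limit in (a) is at least $R^*(\theta_n)$. Since $\ell$ is bounded and continuous, $R^*(\theta_n)\to R^*(\theta)$.

(b) Suppose that the left side exceeds $R^*(\theta)$. Then there are $\theta_N\to\theta$ with $\limsup R_N(\hat b_N,\theta_N)>R^*(\theta)$. Choose a subsequence realizing this upper limit on which $V_N\to V'$. By Theorem 1, $V'\le V^*$ and the risks converge to $\int\ell\,dN(0,V')$. Anderson's lemma bounds this by $R^*(\theta)$, a contradiction. The reverse inequality is (a). ∎

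*Proof of Theorem 3.* Passing to subsequences, assume that $\mu_N\to\mu$. Fix $c\in\mathbb R^d\setminus\{0\}$ and put
$$
g=c^Tg_m\in L^2(\bar F),\qquad \psi^{LS}=a^m(p)(g-F_p[g])\in\mathcal H.
$$
Then $P[(\psi^{LS})^2]=c^TV^{LS}c$. For a tangent $(t,\nu)$, apply (6) to the coordinates of $x\mathbf 1\{|x|\le n\}$ and let $n\to\infty$. With (5), this gives $P[\psi^{LS}s]=\nu_m[g]=c^Tt_m$. Thus the projection of $\psi^{LS}$ on $\mathcal T$ is $c^T\psi_m$, where $\psi_m$ is the $m$th block of $\psi$. Hence $c^TV_{mm}^*c\le c^TV^{LS}c$, and Theorem 1(b) proves the first assertion.

Under Assumptions 3 and 4, suppose that equality holds for some $c\ne0$. Then $\psi^{LS}\in\mathcal T$, so for some tangent
$$
a^m(p)(g-F_p[g])F_p=\nu_p\quad\text{for }\mu\text{-almost all }p.
$$
Both sides are polynomials in $p$ with measure coefficients. By Assumption 3 they coincide on the whole simplex. With $L_p=dF_p/d\bar F$, it follows that for $\bar F$-almost all $\xi$ the product
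$$
a^m(p)\cdot(g(\xi)-F_p[g])\cdot L_p(\xi)
$$
of three affine functions on the simplex is itself affine.

Assumption 4 implies $M\ge2$, so the first factor is nonconstant by (2). At the $m$th vertex the other two factors equal $g(\xi)$ and $L_m(\xi)$, which are nonzero for $F_m$-almost all $\xi$. Counting degrees shows that both factors are constant in $p$ for such $\xi$. Thus $L_k=L_m$ $F_m$-almost everywhere for all $k$. Since all $F_k$ have mass one, they are all equal, contrary to Assumption 4. ∎

## 5 Examples

**The Gaussian example of [8].** Here $M=2$, $p_j^1=j/N$ and $X=(1,Z)$. The variable $Z$ has distribution $N(1,1)$ in the first component and $N(2,2.25)$ in the second. The errors are Gaussian, with $\sigma_1=0.01$ and $\sigma_2=0.05$, and $b_1=(3,0.5)$, $b_2=(-2,1)$.

This point is regular, so $\sqrt N(\hat b_N-b)$ converges to $N(0,V^*)$. All assumptions of Theorem 3 hold. For the limit design, $a^k(p)=6p^k-2$, $\mu[(a^k)^2p^k]=3$, and $\mu[(a^k)^2p^l]=1$ for $l\ne k$.

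Take $f=z-G_k[z]$ and $v(e)=\sigma_k\sin(e/\sigma_k)$ in (7). This is justified by symmetric truncation of $f$ and (5). We have $H_k[v]=0$ and $H_k[v']=\exp(-1/2)$. By (5) and Cauchy–Schwarz, the slope coordinate $t_k^{\rm sl}$ of any tangent satisfies
$$
|t_k^{\rm sl}|\,G_k[f^2]\exp(-1/2)\le\sigma_k\big(3G_k[f^2]+G_l[f^2]\big)^{1/2}\|\nu\|.
$$
By (8), the asymptotic variance of the $k$th slope estimate is at most
$$
\exp(1)\,\sigma_k^2\,\frac{3G_k[f^2]+G_l[f^2]}{G_k[f^2]^2}.
$$

| Asymptotic variance of the slope | Least squares [8, Table 1] | Estimate (11) | Ratio |
|---|---|---|---|
| First component | 33.96 | at most 0.0017 | more than 19,000 |
| Second component | 7.34 | at most 0.0118 | more than 600 |

**Errors without a density.** Let $X=(1,Z)$, and suppose that $H_k$ is not absolutely continuous. If a tangent had a nonzero slope part in $t_k$, then $x^Tt_k$ would not be $G_k$-almost surely constant. There would then be an admissible $f$ with $G_k[f]=0$ and $G_k[fx^Tt_k]\ne0$. By (7), the distributional derivative of $H_k$ would be a finite measure, so $H_k$ would have a density.

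Hence $V^*$ vanishes on the slopes of component $k$, for every design. By Theorem 1, (11) estimates these slopes with error $o_P(N^{-1/2})$.

## 6 Conclusions

The matrix (8) gives the exact local asymptotic minimax risk for the regression coefficients at every point of the MVC model, and the single estimate (11) attains it. Compared with [8], its dispersion is never larger, the regressors need no moments, and the errors need two moments rather than four. Since all components are estimated jointly, we require every $b_k$ to be identifiable and every error variance to be positive.

The estimate relies on independence of errors and regressors in all components, as assumed in (1). The results are asymptotic and do not determine how to order the test functions or choose $K_N$ and $\lambda_N$ in a sample of moderate size. Estimated concentrations and designs with $\det\Gamma_N\to0$ are not covered.
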